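\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{THM}{Theorem}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{ASS}{Assumption}
\newtheorem{ALG}{Algorithm}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EX}[THM]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large\bf Tight Worst-Case Complexity of the Newton-Based\\ \medskip
Conditional Gradient Method on Non-convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
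\end{center}
\bigskip

\begin{abstract}
The Newton-based Conditional Gradient Method of Malitsky and Ochs projects the Hessian onto the positive semi-definite cone and minimizes the resulting quadratic model over a compact convex set, without a proximal term. We determine its worst-case complexity for non-convex objectives with bounded and Lipschitz continuous Hessian, when the subproblems are solved exactly. With Armijo line search, it takes $\Theta(\eps^{-3})$ iterations to reach a Frank--Wolfe gap of $\eps$, whereas $O(\eps^{-2})$ suffice with a linear model. If the dimension may grow with $1/\eps$, the lower bound holds for all step sizes in $[0,1]$, and even for all methods that iterate in the convex hull of the starting point and the computed model minimizers. For Armijo line search, it already holds in dimension $8$, along classical Newton directions with positive definite Hessians. Finally, with a fixed proximal weight $\mu\in[0,1]$, the complexity of the Armijo method is $\Theta(\eps^{-2}+\min\{\eps^{-3},\eps^{-3/2}\mu^{-3/4}\})$. Hence, it matches the bound for linear models exactly when $\mu$ is at least of order $\eps^{2/3}$.
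\end{abstract}

\section{Introduction}

The Conditional Gradient (or Frank--Wolfe) Method is a standard tool for minimizing a smooth function $f$ over a compact convex set $C$. It minimizes a linearization of $f$ over $C$ and moves towards the solution. Malitsky and Ochs \cite{MO19} showed that the linearization can be replaced by any convex model function with a uniformly small approximation error. Under an Armijo line search, all limit points are still stationary. One of their examples is the Newton-based Conditional Gradient Method, which uses the model
\begin{equation}\label{eq:model}
  f_{x}(y)=f(x)+\scal{\nabla f(x)}{y-x}
  +\frac12\scal{y-x}{([\nabla^2 f(x)]_+ +\mu I)(y-x)}
\end{equation}
with $\mu=0$. Here, $[H]_+$ arises from $H$ by setting the negative eigenvalues to zero. Proximal methods \cite{OFB19} work with a damping parameter $\mu>0$. It is pointed out in \cite{MO19} that compactness of $C$ makes this damping unnecessary.

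In this paper, we determine what it costs to omit the damping. We measure stationarity by the Frank--Wolfe gap
\[
  \gap(x):=\max_{y\in C}\,\scal{\nabla f(x)}{x-y}\,,
\]
which does not depend on the model. With the linear model, $O(\eps^{-2})$ iterations yield a point with $\gap(x)\le\eps$ \cite{LJ16}. One might expect the exact Hessian to do at least as well. We prove that, for non-convex objectives with bounded and Lipschitz continuous Hessian, the worst-case number of iterations with the model \eqref{eq:model} and Armijo line search has the order
\[
  \begin{cases}
    \eps^{-3} & \text{if } 0\le\mu\le\eps^2\,,\\
    \eps^{-3/2}\mu^{-3/4} & \text{if } \eps^2\le\mu\le\eps^{2/3}\,,\\
    \eps^{-2} & \text{if } \eps^{2/3}\le\mu\le1\,.
  \end{cases}
\]

Two effects produce the exponent $3$. In directions where the model has curvature of order one, a slope of size $\eps$ lowers the model by only $\eps^2$. In directions where the model is almost flat, its minimizer can be far away, and the third order error limits the step size to the order $\eps$. If both happen at once, an iteration gains only $\eps^3$. The difficulty is to sustain this situation for $\eps^{-3}$ iterations in a bounded set, although the model matrices are tied to the derivatives of a single function.

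It is natural to try to escape by longer, possibly non-monotone, steps or by recombining earlier subproblem solutions. Our main result, Theorem~\ref{thm:hull}, shows that this fails for $\mu=0$. For each small $\eps$, we construct one problem of dimension $O(\eps^{-3})$ on which every such strategy needs $\Omega(\eps^{-3})$ subproblems, even if it knows the problem in advance. In this sense, the Armijo rule of \cite{MO19} is optimal for the undamped model.

\section{Contributions and Related Work}

Model functions with a two-sided error bound are studied abstractly in \cite{DIL21}, with a proximal term in \cite{OFB19}, and over a compact set in \cite{MO19}. The convergence theorem of \cite{MO19} is qualitative. It is accompanied by an estimate in terms of the accepted step sizes, which the authors found pessimistic in experiments. Rates of order $k^{-1/2}$ in the non-convex case are known for linear models \cite{LJ16} and, up to a logarithm and in terms of the model improvement, for composite linearizations \cite{VDJF23}. We provide \emph{matching upper and lower bounds for the Newton model}.

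For convex objectives, Newton's method with line search over a convex set is analyzed in \cite{Dunn80,HD84}. More recent schemes for bounded sets contract the domain \cite{DN20} or use explicit step size rules \cite{TT26}. Our results concern non-convex objectives, for which cubic regularization attains the complexity $O(\eps^{-3/2})$ \cite{NP06,CGT12}. In the unconstrained case, Ueda and Yamashita \cite{UY10} obtain $O(\eps^{-2})$ for an Armijo method whose damping is at least of order $\norm{\nabla f}^{1/2}$ near stationary points. For the model \eqref{eq:model}, we find \emph{the sharp dependence on the damping}, with thresholds at $\eps^2$ and $\eps^{2/3}$.

The closest lower bounds that we know are due to Cartis, Gould, and Toint \cite{CGT10,CGT13,CGT18}. They show that Newton's method can need about $\eps^{-2}$ iterations, as many as steepest descent. We show that \emph{with Armijo line search it can be slower by a further factor of $1/\eps$}, with bounded iterates and bounded Newton directions. Without a compact constraint, Newton's method with line search can fail altogether \cite{JT16}. In our setting, convergence is guaranteed and the exponent is exact.

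Lower bounds for whole classes of Conditional Gradient methods usually concern linear minimization oracles \cite{Jaggi13,Lan13,GL26}. We prove \emph{a lower bound for all convex hull methods that minimize undamped Newton models}. It uses the idea from \cite{Jaggi13,Lan13} that each subproblem reveals only one vertex of a simplex, and the chain technique as in \cite{CDHS20}. The additional ingredient is a coupling, created by the projection of the Hessian, that slows down every link of the chain. Our examples in fixed dimension follow \cite{CGT10} in prescribing the iterates first and interpolating afterwards. They are kept bounded by a fractal path, an idea that goes back to Whitney \cite{Whitney35}. The path is a snowflake embedding of an interval in the sense of Assouad \cite{Assouad83}.

\section{Sequential Minimization of Newton Models}

We study the problem
\begin{equation}\label{eq:problem}
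  \min_{x\in C}\,f(x)
\end{equation}
with a starting point $x_0\in C$. Norms are Euclidean for vectors and spectral for matrices.

\begin{ASS}\label{ass}
For some $\Lambda\ge1$, the following holds:
\begin{itemize}
\item[(i)] $C\subset\R^N$ is compact and convex with $\diam(C)\le\Lambda$;
\item[(ii)] $f$ is twice continuously differentiable near $C$, and for all $x,y\in C$ we have $\norm{\nabla^2f(x)}\le\Lambda$ and $\norm{\nabla^2f(x)-\nabla^2f(y)}\le\Lambda\norm{x-y}$;
\item[(iii)] $f(x_0)-\min_Cf\le\Lambda$.
\end{itemize}
\end{ASS}
The problem is \emph{normalized} if $\Lambda=1$. This is achieved by the substitution
\begin{equation}\label{eq:scaling}
  (f,\,C,\,x_0,\,\mu)\ \mapsto\ \big(\Lambda^{-4}f(\Lambda\,\cdot),\ \Lambda^{-1}C,\ \Lambda^{-1}x_0,\ \Lambda^{-2}\mu\big)\,,
\end{equation}
which divides the iterates of the methods below by $\Lambda$ and their gaps by $\Lambda^4$.

The following is the algorithm of \cite{MO19} for the model \eqref{eq:model} with exact subproblem solutions.

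\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{ALG}[Newton-Based Conditional Gradient Method]\label{alg}\
\begin{itemize}
\item \textbf{Parameters:} $\rho,\delta\in(0,1)$, $\tilde\gamma\in(0,1]$, and $\mu\ge0$.
\item \textbf{Update} $(k\ge0)$:
\begin{itemize}
\item Choose $y_k\in\argmin_{y\in C}f_{x_k}(y)$. Stop if the \emph{model improvement} $\Delta_k:=f(x_k)-f_{x_k}(y_k)$ is zero.
\item Let $\gamma_k$ be the largest \emph{trial step} $\gamma\in\{\tilde\gamma,\tilde\gamma\delta,\tilde\gamma\delta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
  f(x_k+\gamma(y_k-x_k))\le f(x_k)-\rho\gamma\Delta_k\,,\tag{ALS}
\end{equation}
and set $x_{k+1}=x_k+\gamma_k(y_k-x_k)$.
\end{itemize}
\end{itemize}
\end{ALG}
\end{minipage}}
\medskip

In order to separate the effect of the model from that of the line search, we also consider a larger class of methods.

\begin{DEF}[convex hull method]
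A run of a \emph{convex hull method} is any sequence with
\[
  y_k\in\argmin_{y\in C}f_{x_k}(y)\quad\text{and}\quad x_{k+1}\in\conv\{x_0,y_0,\dots,y_k\}\qquad\text{for }k\ge0\,.
\]
\end{DEF}
This covers all step sizes in $[0,1]$, including exact, non-monotone, and random choices. It also covers away steps, pairwise steps, and full correction over the points $x_0,y_0,\dots,y_k$. The convex combinations may depend on complete knowledge of $f$ and $C$.

\subsection{Analysis of the Algorithm}

For $\eps\in(0,1]$ and $\mu\ge0$, we set
\[
  \cN(\eps,\mu):=\eps^{-2}+\min\{\eps^{-3},\ \eps^{-3/2}\mu^{-3/4}\}\,,
\]
where the minimum is $\eps^{-3}$ for $\mu=0$.

\subsubsection{Upper Bound}

\begin{THM}[complexity of the Armijo method]\label{thm:upper}
There is a constant $c_1$, depending only on $\rho,\delta,\tilde\gamma$, with the following property. For every normalized problem, $\mu\in[0,1]$, and $\eps\in(0,1]$, Algorithm~\ref{alg} reaches $\gap(x_k)\le\eps$ for some $k\le c_1\cN(\eps,\mu)$.
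\end{THM}
The short proof is given in Section~\ref{sec:pf-upper}.

\subsubsection{Lower Bound for Arbitrary Step Sizes}

Our main result shows that, without damping, no convex hull method has a better dimension-independent guarantee.

\begin{THM}[convex hull methods]\label{thm:hull}
Let $\mu=0$. There are absolute constants $c_2,\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$, there is a normalized problem over a polytope in $\R^N$, $N=O(\eps^{-3})$, on which every run of a convex hull method satisfies
\[
  \gap(x_k)>\eps\qquad\text{for all }k\le c_2\,\eps^{-3}\,.
\]
\end{THM}
The problem is Example~\ref{ex:main}, and the proof is given in Section~\ref{sec:pf-hull}. No assumption is made on how ties among model minimizers are broken.

\begin{REM}
In \cite{MO19}, progress is measured by $\Delta_k$. For $\mu=0$, inequality \eqref{eq:decrease} below gives $\min_{i\le k}\Delta_i=O(k^{-2/3})$ for Algorithm~\ref{alg}. By \eqref{eq:gap-Delta} and Theorem~\ref{thm:hull}, no convex hull method improves this order in the worst case. Thus, compared with the rate $k^{-1/2}$ of the linear model, the Newton model has a better guarantee for its own model improvement, but only the rate $k^{-1/3}$ for the gap.
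\end{REM}

\subsubsection{Lower Bound for Positive Definite Hessians}

Theorem~\ref{thm:hull} uses negative curvature, active constraints, and a high dimension. For the Armijo rule, none of these is needed along the iterates.

\begin{THM}[classical Newton directions]\label{thm:newton}
Let $\mu=0$ and fix $\rho,\delta,\tilde\gamma$. There are $c_3,\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$, there is a normalized problem over a cube in $\R^8$ on which Algorithm~\ref{alg} satisfies
\[
  \gap(x_k)>\eps\,,\qquad\nabla^2f(x_k)\succ0\,,\qquad
  y_k=x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k)\in\operatorname{int}C
\]
for all $k\le c_3\,\eps^{-3}$.
\end{THM}
The problem is Example~\ref{ex:newton}, and the proof is given in Section~\ref{sec:pf-armijo}. Since $\diam(C)\le1$, we also have $\norm{\nabla f(x_k)}>\eps$. The same iterates arise from every modification of the Hessian that leaves positive definite matrices unchanged, for instance from taking absolute values of the eigenvalues.

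\subsubsection{Lower Bound with Damping}

\begin{THM}[sharp dependence on the damping]\label{thm:damping}
Fix $\rho,\delta,\tilde\gamma$. There are $c_4,\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$ and $\mu\in[0,1]$, there is a normalized problem on which Algorithm~\ref{alg} satisfies $\gap(x_k)>\eps$ for all $k\le c_4\,\cN(\eps,\mu)$.
\end{THM}
This is also proved in Section~\ref{sec:pf-armijo}.

\begin{REM}
The proof of Theorem~\ref{thm:upper} treats each iteration separately. Hence, the variable damping $\mu_k=\min\{1,\gap(x_k)\}^{2/3}$ gives the complexity $O(\eps^{-2})$ without knowledge of $\eps$. It costs one linear minimization per iteration.
\end{REM}

\section{Examples of Slow Convergence}

We describe the hard problems and the role of their parts. Their properties are verified in the appendix. We start with a device that makes $[\nabla^2f]_+$ explicit.

\begin{EX}[termwise projection]\label{ex:split}
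Given functions $f_1,\dots,f_p$ near a polytope $X$, let
\[
  f(v^1,\dots,v^p)=\sum_{i=1}^pf_i(v^i)\,,\qquad C=\{(v,\dots,v)\,:\,v\in X\}\,.
\]
The Hessian of $f$ is block diagonal. Identifying $C$ with $X$, we obtain the objective $\sum_if_i$ with the model matrix $\sum_i[\nabla^2f_i]_++p\mu I$. We only use $p\le3$.
\end{EX}

\begin{EX}[a chain of levels]\label{ex:levels}
Let $m\ge8$ be even and $h=1/m$. Each level $j=1,\dots,m$ has a \emph{mass} $t_j$ and a \emph{switch} $u_j$, subject to
\begin{equation}\label{eq:ut}
  1\ge u_1\ge\dots\ge u_m\ge0\,,\qquad t\ge0\,,\qquad \textstyle\sum_jt_j\le1\,.
\end{equation}
With $u_0:=1$, define
\[
  \phi(u,t)=\sum_{j=1}^m\Big(t_j\big(\tfrac34-u_{j-1}-u_j+2u_j^2\big)+\tfrac34u_j-3u_j^2\Big)\,.
\]
Descending from the origin, level $j$ gains mass once $u_{j-1}$ is large. When $t_j$ exceeds $3/4$, the switch $u_j$ turns on, which empties level $j$ and opens level $j+1$.

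We store the switches in the Euclidean variable $w=\sqrt h\,u$, so that $\norm w\le1$. We start at $x_0=0$ and apply Example~\ref{ex:split} to
\[
  f_1(w,t)=\tfrac12\norm t^2\,,\qquad f_2(w,t)=h\phi(u,t)-\tfrac12\norm t^2\,.
\]
A subproblem raises a mass by at most $h$. This gives a lower bound of order $h^{-2}$ for every $\mu\ge0$.
\end{EX}

For $\mu=0$, we now raise the cost of each level from $h^{-1}$ to $h^{-2}$.

\begin{EX}[levels with many weights]\label{ex:main}
Let $b\ge10^7$ be an integer and
\[
  m=10^6\,b\,,\qquad h=1/m\,,\qquad n=100\,b^2\,,\qquad\text{so that}\quad 1/n\le h/1000\,.
\]
We split the mass of each level into $n$ \emph{weights}. The polytope $X$ consists of all $(w,t,\lambda,s)$ with $w=\sqrt h\,u$, $\lambda=(\lambda^1,\dots,\lambda^m)$, and $s\in\R^m$ that satisfy \eqref{eq:ut} and
\[
  \lambda^j\in\R^n_+\,,\qquad t_j=\textstyle\sum_i\lambda^j_i\,,\qquad s=0\,.
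\]
Define $\Gamma$ on $(-h,\infty)$ and $\Psi$ on $\R^n$ by
\[
  \Gamma(a)=\int_0^a\frac{r^2}{2(r+h)}\,dr\,,\qquad
  \Psi(v)=\frac1{n^2}\sum_{l=1}^n\Big(\frac{S_l}{n^2}-\frac{S_l^2}2\Big)
  \quad\text{with}\quad S_l=\sum_{i\ge l}v_i\,.
\]
We start at $x_0=0$ and apply Example~\ref{ex:split} to
\begin{align*}
  f_1&=4h\norm t^2+40h\sum_{j,i}\Gamma(\lambda^j_i)\,,\\
  f_2&=h\phi(u,t)-4h\norm t^2+\sum_j\Psi(\lambda^j)\,,\\
  f_3&=\sum_js_j\Big(t_j-\sum_i\Gamma(\lambda^j_i)\Big)\,.
\end{align*}

Since $\Gamma'(0)=\Gamma''(0)=0$, the model does not see the cost $\Gamma$ of an unused weight. Therefore, it shrinks the weights in use and collects their mass in a new one. The small term $\Psi$ ensures that weights are opened one at a time. The term $f_3$ vanishes on $X$, but its projected Hessian does not. It prevents $t_j$ from growing unless $\lambda^j$ is spread over many weights. In effect, each gain of order $h$ in the mass uses up a number of weights of order $1/h$.
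\end{EX}

\begin{REM}
The empty interior of $C$ is not essential. Let $\nu_1,\nu_2,\dots$ be an orthonormal basis of $(\operatorname{span}C)^\perp$. Replace $C$ by $C+\alpha\conv\{0,\nu_1,\nu_2,\dots\}$ and add $\beta\sum_i\scal{\nu_i}{x}$ to $f$. For large $\beta$ and small $\alpha>0$, the models at points of $C$ keep their minimizers, and gaps do not decrease. The second and third derivatives of $f$ are bounded on $C$ by absolute constants, so Assumption~\ref{ass} persists by continuity.
\end{REM}

The two remaining examples share a zigzag path. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb C^3\cong\R^6$ and
\[
  W(\theta)=\sum_{j\ge0}2^{-j}\exp(\mathrm i\,8^j\theta)\,e_{j\bmod3}\,.
\]
For a trial step $\gamma$ and a length $\sigma\in(0,\gamma]$, set $K=\lfloor\sigma^{-3}\rfloor$ and
\[
  \zeta_k=\big(W(k\sigma^3),\,(-1)^k\sigma/2\big)\in\R^7\,,\qquad
  \dot\zeta_k=(\zeta_{k+1}-\zeta_k)/\gamma\,.
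\]
We write $z$ for the last coordinate of $\zeta\in\R^7$. Both objectives have the form
\begin{equation}\label{eq:barrier}
  f=\tilde f+B\max\{|z|-\sigma/2,\,0\}^3\,.
\end{equation}
The second term vanishes to second order at $\zeta_k$, so it does not affect the model. For a large constant $B$, it makes the line search reject all trial steps above $\gamma$.

\begin{EX}[positive definite Hessians]\label{ex:newton}
Let $\mu=0$, $\sigma=\gamma$, $C=[-20,20]^8$, and
\[
  \tilde f(\zeta,t)=V(\zeta)+\tfrac12(z^2-t)^2\,,\qquad t\in\R\,.
\]
With $e_z$ the unit vector of the coordinate $z$, the function $V$ interpolates
\[
  V(\zeta_k)=-51k\sigma^3\,,\qquad
  \nabla V(\zeta_k)=-\sigma^2\dot\zeta_k\,,\qquad
  \nabla^2V(\zeta_k)=\sigma^2I-2\sigma e_ze_z^\top
\]
for $0\le k\le K$. The iterates will be $x_k=(\zeta_k,\sigma^2/4-\sigma)$. Each Newton direction removes the residual $z^2-t=\sigma$ in the linearization. However, the accepted step only reverses the sign of $z$, and the residual remains.
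\end{EX}

\begin{EX}[damped models]\label{ex:damped}
Let $h,\mu>0$, let $\gamma\ge\max\{h,\mu^{3/4}h^{-1/2}\}$ be a trial step, and set $\sigma=(\gamma h^2)^{1/3}$. Then $\sigma\le\gamma$ and $\mu\le\gamma\sigma\le1$. In $\mathbb C\cong\R^2$, define $p_k=\exp(\mathrm i\,k\gamma h)$ and $\dot p_k=(p_{k+1}-p_k)/\gamma$. We take $C=[-20,20]^9\times\{0\}\subset\R^{11}$ and
\[
  \tilde f(\zeta,p,s)=V(\zeta,p)+2\scal sp\,,\qquad p,s\in\R^2\,,
\]
where, for $0\le k\le K$,
\[
  V(\zeta_k,p_k)=-51k\sigma^3\,,\quad
  \nabla V(\zeta_k,p_k)=-\big(\mu\dot\zeta_k,(1+\mu)\dot p_k\big)\,,\quad
  \nabla^2V(\zeta_k,p_k)=0\,.
\]
The iterates will be $x_k=(\zeta_k,p_k,0)$. The variable $p$ keeps the gap at the order $h$, and $\zeta$ keeps the steps short.
\end{EX}

\section{Conclusion}

We have determined the worst-case complexity of the Newton-based Conditional Gradient Method with exact subproblem solutions, for non-convex objectives with bounded and Lipschitz continuous Hessian. Compactness replaces the proximal term as far as convergence is concerned, but the complexity grows from $\eps^{-2}$ to $\eps^{-3}$. In high dimension, neither other step sizes nor convex recombination of model minimizers avoid this loss. For the Armijo rule, a fixed damping $\mu\in[0,1]$ avoids it precisely when $\mu$ is at least of order $\eps^{2/3}$. We leave open whether other step size rules improve on the Armijo rule in fixed dimension, or for $0<\mu\ll\eps^{2/3}$.

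\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

Write $d=y_k-x_k$ and $H=[\nabla^2f(x_k)]_++\mu I$. Optimality of $y_k$ gives $\scal{\nabla f(x_k)+Hd}{d}\le0$. Hence $\Delta_k\ge\frac12\scal{d}{Hd}\ge\frac\mu2\norm d^2$, and we also have $\norm d\le1$. Since $H\succeq\nabla^2f(x_k)$ and the model is convex, Taylor's formula yields
\[
  f(x_k+\gamma d)\le f_{x_k}(x_k+\gamma d)+\tfrac16\gamma^3\norm d^3
  \le f(x_k)-\gamma\Delta_k+\tfrac16\gamma^3\norm d^3
\]
for $\gamma\in[0,1]$. Thus, \eqref{eq:armijo} holds whenever $\gamma^2\norm d^3\le6(1-\rho)\Delta_k$, and
\[
  \gamma_k\ge\min\Big\{\tilde\gamma,\ \delta\sqrt{6(1-\rho)\Delta_k/\norm d^3}\Big\}\,.
\]
Inserting the two bounds on $\norm d$, we find $c=c(\rho,\delta,\tilde\gamma)>0$ with
\begin{equation}\label{eq:decrease}
  f(x_k)-f(x_{k+1})\ge c\,\min\Big\{\Delta_k,\ \max\big\{\Delta_k^{3/2},(\mu\Delta_k)^{3/4}\big\}\Big\}\,.
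\end{equation}
Let $y\in C$ attain $\gap(x_k)$. Evaluating the model at $x_k+\frac\eps2(y-x_k)$ and using $\norm H\le2$ shows that
\begin{equation}\label{eq:gap-Delta}
  \gap(x_k)>\eps\quad\Longrightarrow\quad\Delta_k\ge\eps^2/4\,.
\end{equation}
Therefore, each iteration with $\gap(x_k)>\eps$ lowers $f$ by at least $c/(8\cN(\eps,\mu))$. The total decrease is at most $1$. \qed

\subsection{Proof of Theorem~\ref{thm:hull}}\label{sec:pf-hull}

We first collect the properties of the chain.

\begin{LEM}\label{lem:levels}
Let $(u,t)$ satisfy \eqref{eq:ut}.
\begin{itemize}
\item[(i)] The Hessian of $\phi-4\norm t^2$ at $(u,t)$ is negative semi-definite, and $\partial_{t_j}\phi\ge-3/8$ for all $j$.
\item[(ii)] Suppose that $u_l=0$ for $l\ge j$, $t_l=0$ for $l>j$, and $t_j<3/4$. Then $\partial_{u_l}\phi>0$ for $l\ge j$ and $\partial_{t_l}\phi=3/4$ for $l>j$.
\item[(iii)] Suppose that $u_m=0$. Then $\scal{\nabla_u\phi}{u-u'}\ge1/64$ for some feasible $u'$, or $\scal{\nabla_t\phi}{t-t'}\ge1/64$ for some standard basis vector $t'$.
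\end{itemize}
\end{LEM}
\begin{proof}
With $t_{m+1}:=0$, we have
\[
  \partial_{t_l}\phi=\tfrac34-u_{l-1}+u_l(2u_l-1)\,,\qquad
  \partial_{u_l}\phi=\tfrac34-t_l-t_{l+1}-(6-4t_l)u_l\,.
\]
This gives (ii) and, since $u_l(2u_l-1)\ge-1/8$, the second claim of (i). The second derivative of $\phi$ in a direction $(\dot u,\dot t)$, with $\dot u_0:=0$, is
\[
  \sum_l(4t_l-6)\dot u_l^2+2\sum_l\dot t_l\big((4u_l-1)\dot u_l-\dot u_{l-1}\big)
  \le-2\norm{\dot u}^2+8\norm{\dot u}\norm{\dot t}\le8\norm{\dot t}^2\,,
\]
which completes (i).

For (iii), let $j$ be the first index with $u_j<7/8$. If $u_j\ge1/2$ or $t_j\ge7/8$, then $\partial_{u_l}\phi\le\frac34-t_l-2u_l\le-\frac18$ for all $l\le j$. In this case, we obtain $u'$ by raising $u_1,\dots,u_j$ to $1$. Otherwise, $\partial_{t_j}\phi\le-\frac18$ and $1-t_j>\frac18$. Moreover, $\partial_{t_l}\phi\ge-\frac14+\frac78\cdot\frac34>0$ for $l<j$, and $\partial_{t_l}\phi\ge\frac34-\frac12-\frac18>0$ for $l>j$. We take the $j$th standard basis vector as $t'$.
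\end{proof}

We now analyze Example~\ref{ex:main}, identifying $C$ with $X$. For $a\in[0,1]$, we have $\Gamma''(a)=\frac{a(a+2h)}{2(a+h)^2}$, and direct computation gives
\begin{equation}\label{eq:Gamma}
  \begin{gathered}
  0\le\Gamma'(a)\le\frac a2\,,\qquad 0\le\Gamma''(a)\le\frac12\,,\qquad 0\le\Gamma'''(a)\le\frac1h\,,\\
  a\Gamma''(a)-\Gamma'(a)\le\frac h2\,,\qquad
  \frac a2\le\frac{\Gamma'(a)}{\Gamma''(a)}\le a\quad(a>0)\,.
  \end{gathered}
\end{equation}
For $v\ge0$ with $\sum_iv_i\le1$, we have
\begin{equation}\label{eq:Psi}
  \partial_i\Psi(v)=\frac1{n^2}\sum_{l\le i}\Big(\frac1{n^2}-S_l\Big)\,,\qquad
  |\partial_i\Psi(v)|\le\frac1n\,,\qquad -I\preceq\nabla^2\Psi\preceq0\,.
\end{equation}
The remaining argument has five steps.

\paragraph{The model.}
On $X$, the Hessian of $f_1$ is positive semi-definite. The Hessian of $f_2$ is negative semi-definite by Lemma~\ref{lem:levels}(i) and \eqref{eq:Psi}. Since $s=0$, the Hessian of $f_3$ consists of one block for each triple $(t_j,\lambda^j,s_j)$, namely
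\[
  \begin{pmatrix}0&g_j\\ g_j^\top&0\end{pmatrix}\,,\qquad
  g_j=\big(1,-\Gamma'(\lambda^j_1),\dots,-\Gamma'(\lambda^j_n)\big)^\top\,,\qquad 1\le\norm{g_j}\le\tfrac32\,.
\]
The only positive eigenvalue of this block is $\norm{g_j}$, with unit eigenvector $(g_j/\norm{g_j},1)/\sqrt2$. Let $x,y\in X$, let $d^j$ be the $\lambda^j$-component of $y-x$, and set
\[
  \tau_j=\sum_id^j_i\,,\qquad q_j=-\sum_i\Gamma'(\lambda^j_i)d^j_i\,,\qquad
  \kappa_j=\frac1{2\norm{g_j}}\ge\frac13\,.
\]
By Example~\ref{ex:split},
\begin{equation}\label{eq:explicit}
  f_x(y)=f(x)+\scal{\nabla f(x)}{y-x}
  +\sum_j\Big(4h\tau_j^2+20h\sum_i\Gamma''(\lambda^j_i)(d^j_i)^2+\frac{\kappa_j}2(\tau_j+q_j)^2\Big)\,.
\end{equation}
The linear term can be computed from the restriction
\begin{equation}\label{eq:restriction}
  f|_X=h\phi(u,t)+40h\sum_{j,i}\Gamma(\lambda^j_i)+\sum_j\Psi(\lambda^j)\,.
\end{equation}

\paragraph{Uniform constants.}
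On $X$, the vectors $w,t,\lambda$ have norm at most $1$, and \eqref{eq:restriction} is bounded by an absolute constant because $hm=1$. By \eqref{eq:Gamma}, the diagonal matrix $\nabla^2f_1$ has norm at most $20h$ and is $40$-Lipschitz. In the variables $(w,t)$, the function $h\phi$ is $2\sum_jt_jw_j^2$ plus a quadratic polynomial whose Hessian has at most three non-zero entries per row, each of modulus at most $6$. The function $\Psi$ is quadratic with $\norm{\nabla^2\Psi}\le1$. Finally, $\nabla^2f_3$ has norm at most $\frac32$ and is $\frac12$-Lipschitz on $X$, because the same holds for each $g_j$. Hence, Assumption~\ref{ass} holds with an absolute constant $\Lambda$.

\paragraph{The gap is large if $u_m=0$.}
In the first case of Lemma~\ref{lem:levels}(iii), replacing $u$ by $u'$ shows that $\gap(x)\ge h/64$. In the second case, let $j$ be the level with $t'_j=1$, and choose $i$ with $\lambda^j_i\le1/n$. Define $y\in X$ by keeping $u$, setting this weight to $1$, and setting all other weights of all levels to $0$. By \eqref{eq:Gamma}, \eqref{eq:Psi}, and \eqref{eq:restriction},
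\[
  \scal{\nabla f(x)}{x-y}\ge\frac h{64}-\frac{20h}n-\frac2n\ge\frac h{100}\,.
\]
Thus,
\begin{equation}\label{eq:biggap}
  \gap(x)\ge h/100\qquad\text{for all }x\in X\text{ with }u_m=0\,.
\end{equation}

\paragraph{Progress within a level.}
The key is the linear function
\[
  \Phi(v)=\sum_{i=1}^n\Big(1-\frac i{4n}\Big)v_i\,.
\]
The next lemma shows that model minimization preserves the inequality $\Phi\le1/2$ as long as the last weight is unused. By linearity, convex combinations preserve it too.

\begin{LEM}\label{lem:block}
Let $x\in X$, let $y$ minimize $f_x$ over $X$, and let $v$ and $v^+$ be the weight vectors of a level $j$ in $x$ and $y$. Suppose that $v_i=0$ for all $i>r$, where $0\le r<n$. Then $v_i^+=0$ for all $i>r+1$, and
\[
  \Phi(v^+)\le\max\{1/2,\ \Phi(v)\}\,.
\]
\end{LEM}
\begin{proof}
We may assume that $v^+\ne0$. We drop the index $j$ from $d^j=v^+-v$, $\tau_j$, $q_j$, and $\kappa_j$. We write $\Gamma_i'=\Gamma'(v_i)$, $\Gamma_i''=\Gamma''(v_i)$, and $\psi_i=\partial_i\Psi(v)$, and the tail sums $S_l$ refer to $v$. Regard the mass of the level as the sum of its weights. By \eqref{eq:explicit}, the derivative of the model at $y$ with respect to the $i$th weight is
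\[
  D_i=\alpha+\eta(1-\Gamma_i')+\psi_i+40h(\Gamma_i'+\Gamma_i''d_i)\,,
\]
where $\alpha=h\,\partial_{t_j}\phi+8h\tau\ge-9h$ and $\eta=\kappa(\tau+q)$. If $v_i^+>0$, it is feasible to decrease this weight, and also to transfer a part of it to the weight $r+1$. Therefore,
\begin{equation}\label{eq:kkt}
  v_i^+>0\quad\Longrightarrow\quad D_i\le0\quad\text{and}\quad D_i\le D_{r+1}\,.
\end{equation}

\emph{Step 1: at most one new weight.}
Take any $i$ with $v_i^+>0$. Since $d_i\ge-v_i$, \eqref{eq:Gamma} gives $\Gamma_i'+\Gamma_i''d_i\ge-h/2$. Then $D_i\le0$ implies $\eta(1-\Gamma_i')\le9h+1/n+20h^2\le10h$. As $1-\Gamma_i'\ge1/2$, we conclude that
\begin{equation}\label{eq:eta}
  \eta\le20h\,.
\end{equation}
We have $\Gamma'_{r+1}=\Gamma''_{r+1}=0$. Hence, $D_i\le D_{r+1}$ and \eqref{eq:eta} show that
\begin{equation}\label{eq:exchange}
  v_i^+>0\quad\Longrightarrow\quad 40h\big(\tfrac12\Gamma_i'+\Gamma_i''d_i\big)\le\psi_{r+1}-\psi_i\,.
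\end{equation}
For $i>r+1$, the left side of this inequality is $0$ and the right side is $-(i-r-1)/n^4<0$. Thus $v_i^+=0$, which is the first claim. For later use, \eqref{eq:Psi} also gives
\begin{equation}\label{eq:psi-diff}
  \psi_{r+1}-\psi_i\le\frac1{n^2}\Big(\frac1n-S_{i+1}\Big)\qquad\text{for }i\le r\,.
\end{equation}

\emph{Step 2: the gain in mass.}
Set $Q=\sum_iv_i\Gamma_i'\ge0$. We claim that
\[
  \Gamma_i'd_i\le-\tfrac14v_i\Gamma_i'+hv_i\qquad\text{for all }i\,.
\]
This is clear if $v_i=0$ or $v_i^+=0$. Otherwise, \eqref{eq:exchange} and \eqref{eq:psi-diff} give $\Gamma_i''d_i\le-\frac12\Gamma_i'+h$, and we multiply by $\Gamma_i'/\Gamma_i''\in[v_i/2,v_i]$. Summation yields $q\ge Q/4-h$. With \eqref{eq:eta} and $\kappa\ge1/3$, we obtain
\begin{equation}\label{eq:tau}
  \tau=\eta/\kappa-q\le61h-Q/4\,.
\end{equation}
If $S_1<1/4$, then $\Phi(v^+)\le S_1+\tau\le1/2$, and we are done. From now on, let $S_1\ge1/4$.

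\emph{Step 3: the change of $\Phi$.}
Let $\ell$ be the smallest index with $S_{\ell+1}\le1/n$, so that $1\le\ell\le r$. For $i<\ell$, the right side of \eqref{eq:psi-diff} is negative. By \eqref{eq:exchange}, either $v_i^+=0$, or $v_i>0$ and $d_i<-\Gamma_i'/(2\Gamma_i'')$. In both cases, $d_i\le-v_i/4$. For $i>\ell$, we only use $d_i\ge-v_i$. With $A=\sum_{i<\ell}(\ell-i)v_i$, this gives
\[
  \sum_i(\ell-i)d_i\le-A/4+nS_{\ell+1}\le-A/4+1\,.
\]
Together with \eqref{eq:tau} and $1-\frac\ell{4n}\in[\frac34,1]$, we obtain
\[
  \Phi(v^+)-\Phi(v)=\Big(1-\frac\ell{4n}\Big)\tau+\frac1{4n}\sum_i(\ell-i)d_i
  \le62h-\frac1{16}\Big(3Q+\frac An\Big)\,.
\]
It remains to show that $3Q+A/n\ge1000h$, because then the right side is negative.

\emph{Step 4: concentration or spread.}
Consider the at most $b$ indices $i$ with $\ell-b<i\le\ell$. Suppose first that their weights sum to at least $1/10$. Then the weights $v_i\ge1/(20b)$ sum to at least $1/20$. Each of these satisfies $v_i\ge h$, and hence $\Gamma_i'\ge v_i/4\ge1/(80b)$. It follows that $Q\ge1/(1600b)=625h$. Otherwise, the weights with $i\le\ell-b$ sum to at least $\frac14-\frac1{10}-\frac1n\ge\frac1{10}$, and $A/n\ge b/(10n)=1000h$.
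\end{proof}

\paragraph{Counting the subproblems.}
For $1\le j\le m$ and $0\le r\le n$, let $X_{j,r}$ be the convex set of all $x\in X$ with
\[
  u_l=0\ \ (l\ge j)\,,\qquad \lambda^l=0\ \ (l>j)\,,\qquad
  \lambda^j_i=0\ \ (i>r)\,,\qquad \Phi(\lambda^j)\le1/2\,.
\]
Then $x_0\in X_{1,0}$, $X_{j,r}\subset X_{j,r+1}$ for $r<n$, and $X_{j,n}\subset X_{j+1,0}$ for $j<m$.

Let $x\in X_{j,r}$ with $r<n$, and let $y$ minimize $f_x$ over $X$. We have $t_j\le\frac43\Phi(\lambda^j)\le\frac23$, so Lemma~\ref{lem:levels}(ii) applies. The model \eqref{eq:explicit} is linear in the switches, with positive coefficients for $l\ge j$. The weights of the levels $l>j$ have linear coefficients of at least $\frac34h-\frac1n>0$, and the quadratic terms of these levels are smallest when their weights vanish. Setting all these variables to zero preserves feasibility. Hence, they are zero in $y$. Together with Lemma~\ref{lem:block}, this proves $y\in X_{j,r+1}$.

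For $k=(j-1)n+r$ with $1\le j\le m$ and $0\le r<n$, induction now shows that $X_{j,r}$ contains $x_0,y_0,\dots,y_{k-1}$, and hence $x_k$. By \eqref{eq:biggap},
\[
  \gap(x_k)\ge h/100\qquad\text{for all }k<mn=10^{-10}h^{-3}\,.
\]
Given a small $\eps$, we take the largest $b$ with $h>100\Lambda^4\eps$ and apply \eqref{eq:scaling}. The dimension is $3(3m+mn)=O(\eps^{-3})$. \qed

\subsection{Proof of Theorems~\ref{thm:newton} and~\ref{thm:damping}}\label{sec:pf-armijo}

\paragraph{The path.}
Clearly, $\norm{W}\le2$. We show that
\begin{equation}\label{eq:snow}
  \tfrac1{17}a^{1/3}\le\norm{W(\theta+a)-W(\theta)}\le9a^{1/3}\qquad\text{for }\theta\in\R,\ a\in(0,1]\,.
\end{equation}
Choose $j\ge0$ with $\beta:=8^ja\in(\pi/8,\pi]$. The increment of the $l$th term of $W$ has modulus at most $\min\{4^la,\,2^{1-l}\}$. For $l=j$, it equals $2^{1-j}\sin(\beta/2)$. Summation gives the upper bound $2^{-j}(4\beta/3+2)$. The coordinate $j\bmod3$ contains only the terms $l=j,j\pm3,\dots$, which gives the lower bound
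\[
  2^{-j}\big(2\sin(\beta/2)-\beta/63-2/7\big)\ge0.09\cdot2^{-j}\,.
\]
Indeed, the bracket is concave in $\beta$ and exceeds $0.09$ at $\pi/8$ and at $\pi$. Now \eqref{eq:snow} follows from $(a/\pi)^{1/3}\le2^{-j}\le(8a/\pi)^{1/3}$. In particular, for $0\le k,l\le K$,
\begin{equation}\label{eq:path}
  \norm{\dot\zeta_k}\le10\sigma/\gamma\le10\,,\qquad
  \norm{\zeta_k-\zeta_l}\ge\tfrac1{17}\sigma|k-l|^{1/3}\,.
\end{equation}

\paragraph{Interpolation.}
We use Whitney's extension theorem in the following form \cite[Ch.~VI, Thm.~4]{Stein70}. Let $E\subset\R^\nu$ be finite, and let $P_a$, $a\in E$, be polynomials of degree at most two with
\[
  \norm{D^iP_a(a)}\le R\,,\qquad \norm{D^i(P_a-P_{a'})(a)}\le R\norm{a-a'}^{3-i}
\]
for all $a,a'\in E$ and $i=0,1,2$. Then there is $V\in C^2(\R^\nu)$ with second order Taylor polynomial $P_a$ at each $a\in E$, such that $|V|$, $\norm{\nabla V}$, $\norm{\nabla^2V}$, and the Lipschitz constant of $\nabla^2V$ are at most $c_\nu R$. The constant $c_\nu$ depends only on $\nu$.

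We check these conditions with an absolute constant $R$. All prescribed data are bounded. For $k\ne l$, let $\omega=\sigma|k-l|^{1/3}\in[\sigma,1]$. By \eqref{eq:path}, the two interpolation points are at distance at least $\omega/17$. In both examples, the prescribed values differ by $51\omega^3$, the gradients with respect to $\zeta$ have norm at most $10\sigma^2\le10\omega^2$, and the Hessians have norm at most $3\sigma\le3\omega$. For Example~\ref{ex:damped}, the gradient bound uses $\mu\le\gamma\sigma$. These estimates settle Example~\ref{ex:newton}.

In Example~\ref{ex:damped}, the terms in $p$ remain. We have $h/2\le\norm{\dot p_k}\le h$ and $\norm{p_k-p_l}\le\gamma h|k-l|=\omega^3/h$. Since $\dot p_k$ is the complex product $\dot p_0p_k$, it follows that
\[
  |\scal{\dot p_l}{p_k-p_l}|\le\omega^3\,,\qquad \norm{\dot p_k-\dot p_l}\le\omega^3\le\omega^2\,,
\]
as required. Hence, in both examples, $V$ exists, and $\tilde f$ and $\nabla^2\tilde f$ are bounded on $C$ by absolute constants. Moreover, $\nabla^2\tilde f$ is $M$-Lipschitz on $C$ for an absolute constant $M$. In \eqref{eq:barrier}, we choose
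\[
  B=(103+222M)/(1-\delta)^3\,.
\]
Then Assumption~\ref{ass} holds with a constant that depends only on $\delta$.

\paragraph{The search directions.}
Let $k<K$ and let $x_k$ be the point stated in the respective example.

In Example~\ref{ex:newton}, let $g=((-1)^k\sigma e_z,-1)$ be the gradient of $z^2-t$ at $x_k$, and set $d=(\dot\zeta_k,0)$. Then $\scal gd=-\sigma$ and
\[
  \nabla f(x_k)=-\sigma^2d+\sigma g\,,\qquad
  \nabla^2f(x_k)=\diag(\sigma^2I,0)+gg^\top\succ0\,.
\]
Therefore, $\nabla^2f(x_k)d=-\nabla f(x_k)$. The point $x_k+d$ lies in the interior of $C$, so it is the unique model minimizer. We have $\Delta_k=\frac12\sigma^2(\norm{\dot\zeta_k}^2+1)$. Since $\partial_tf(x_k)=-\sigma$, we also have $\gap(x_k)\ge\sigma$.

In Example~\ref{ex:damped}, only the term $2\scal sp$ contributes to $\nabla^2f(x_k)$. Its projected Hessian in $(p,s)$ is $\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$. On the subspace $s=0$, the model matrix is thus $\diag(\mu I,(1+\mu)I)\succ0$. The unique model minimizer is $x_k+d\in C$ with $d=(\dot\zeta_k,\dot p_k,0)$. We have $\Delta_k=\frac\mu2\norm{\dot\zeta_k}^2+\frac{1+\mu}2\norm{\dot p_k}^2$, and the gradient with respect to $p$ gives $\gap(x_k)\ge h/2$.

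In both examples, we obtain
\begin{equation}\label{eq:common}
  \Delta_k\le\frac{51\sigma^3}\gamma\,,\quad
  \scal{\nabla f(x_k)}d=-2\Delta_k\,,\quad
  \scal d{\nabla^2f(x_k)d}\ge0\,,\quad
  \norm d\le\frac{11\sigma}\gamma\,.
\end{equation}
For Example~\ref{ex:damped}, this uses $\mu\le\gamma\sigma\le1$, $h^2=\sigma^3/\gamma$, and $\gamma h\le\sigma$.

\paragraph{The line search.}
The step $\gamma$ leads to the stated point $x_{k+1}$ and lowers $f$ by exactly $51\sigma^3$. By \eqref{eq:common}, it satisfies \eqref{eq:armijo}. A larger trial step has the form $\theta\gamma$ with $\theta\ge1/\delta$. It leads to $|z|-\sigma/2=(\theta-1)\sigma\ge(1-\delta)\theta\sigma$. Taylor's formula for $\tilde f$ and \eqref{eq:common} give
\[
  f(x_k+\theta\gamma d)-f(x_k)\ge-102\,\theta\sigma^3-\tfrac M6(11\theta\sigma)^3+B(1-\delta)^3\theta^3\sigma^3>0\,,
\]
so this step is rejected. By induction, Algorithm~\ref{alg} generates the stated points $x_0,\dots,x_K$.

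\paragraph{Large damping.}
Consider Example~\ref{ex:levels} with any $\mu\ge0$. As in Section~\ref{sec:pf-hull}, it satisfies Assumption~\ref{ass} with an absolute constant. By Lemma~\ref{lem:levels}(i) and $8h\le1$, the quadratic part of the model is $\frac12\norm{d_t}^2+\mu\norm d^2$ for a displacement $d=(d_w,d_t)$.

For $0\le r\le m/2$, consider the convex set of feasible points with $u_l=0$ for $l\ge j$, $t_l=0$ for $l>j$, and $t_j\le rh$. At such a point, Lemma~\ref{lem:levels}(ii) shows that every model minimizer keeps these switches and masses at zero. If its $j$th mass is positive, it can be decreased, so optimality gives $(1+2\mu)d_{t_j}\le-h\,\partial_{t_j}\phi\le h$. Hence, a subproblem raises $r$ by at most one. The induction from Section~\ref{sec:pf-hull} and Lemma~\ref{lem:levels}(iii) yield $\gap(x_k)\ge h/64$ for all $k<m^2/2$.

\paragraph{Choice of the parameters.}
Let $\Lambda=\Lambda(\delta)$ be a common constant in Assumption~\ref{ass} for Examples~\ref{ex:levels}, \ref{ex:newton}, and~\ref{ex:damped}. For small $\eps$, choose an even $m\ge8$ such that $h=1/m$ satisfies $100\Lambda^4\eps\le h\le200\Lambda^4\eps\le\tilde\gamma$. We use the examples with the damping $\bar\mu=\Lambda^2\mu$, and we set $\bar\gamma=\max\{h,\bar\mu^{3/4}h^{-1/2}\}$. Then $\cN(h,\bar\mu)=h^{-2}(1+1/\bar\gamma)$.

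If $\bar\gamma\le\tilde\gamma$, choose a trial step $\gamma\in[\bar\gamma,\bar\gamma/\delta)$. We take Example~\ref{ex:newton} if $\mu=0$ and Example~\ref{ex:damped} if $\mu>0$. In both cases, $K\ge\lfloor\delta^3/(\bar\gamma h^2)\rfloor$. If $\bar\gamma>\tilde\gamma$, which requires $\mu>0$, we take Example~\ref{ex:levels}.

In all cases, the gap is at least $h/64$ during the first $c\,\cN(h,\bar\mu)$ iterations, where $c>0$ depends only on $\delta$ and $\tilde\gamma$. After the substitution \eqref{eq:scaling}, the problem is normalized, the damping is $\mu$, and these gaps exceed $\eps$. Since $\cN(h,\bar\mu)$ and $\cN(\eps,\mu)$ agree up to a factor that depends only on $\Lambda$, both theorems follow. \qed

\end{document}
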